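# Message Reuse and the Square-Root Law for Budgeted Multi-Agent Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many weak agents can outperform one strong agent of the same total cost, even with bounded context, lossy messages and shared failures. Liu, Kong and Pei (2026) showed that a $b$-ary majority tree amplifies weak votes exactly when its per-layer gain $\alpha_\rho$ exceeds one. Its bias then grows with an organization exponent $s=\log\alpha_\rho/\log b<1/2$, and synergy against an agent with scaling exponent $\beta$ requires $s>\beta$. We show that letting several gates read the same vote raises the exponent to $1/2$ throughout the amplifying phase, with the same gates, channel, context window and price per edge. A network with $O(N)$ edges matches the Bayes-optimal vote of $N$ agents up to the tree's saturation factor, simultaneously for all leaf biases. This determines the best performance under a budget up to a constant factor and replaces $s>\beta$ by $\beta<1/2$, which no protocol can improve. We also bound the amount of reuse required, and prove that for any sign-symmetric library of one-bit rules the optimal exponent is either $0$ or $1/2$.

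## 1 Introduction

A designer with a fixed budget can strengthen one agent or combine many. If all votes could be collected without loss, $N$ independent agents of small bias $\mu$ would give a decision of bias about $\mu\sqrt N$. A finite context window rules this out. Votes must pass through small committees, and every committee loses information.

Liu, Kong and Pei (2026), henceforth LKP, quantified this loss for majority trees. They proved a phase transition at $\alpha_\rho=1$ and found that, above it, $\sqrt N$ is replaced by $N^s$. The exponent $s$ tends to zero at the transition, so much of the amplifying phase yields no synergy. They also argued informally that additional edges help mainly by improving the effective fidelity or correlation (their Section 2.5).

Our starting observation is that the tree's exponent combines two quantities. Each layer multiplies a weak bias by $\alpha_\rho$ and divides the population by $b$. Only the first is dictated by the gate. When committees overlap, the population can shrink more slowly.

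**The optimal exponent throughout the amplifying phase.** Our main results are Theorems 4 and 5. For every $\alpha_\rho>1$ they give the following comparison, where $\mu^\star$ is the saturation level of the tree.

| | Majority trees | Majority networks | Limit for any protocol |
|---|---|---|---|
| Organization exponent | $s<1/2$ | $1/2$ | $1/2$ |
| Cost of raising bias $\mu$ to $\mu^\star/2$ | $\Theta(\mu^{-1/s})$ | $\Theta(\mu^{-2})$ | $\Omega(\mu^{-2})$ |
| Condition for synergy | $\beta<s$ | $\beta<1/2$ | $\beta<1/2$ |

For example, LKP simulate fan-in $5$ and channel reliability $0.6$. Without shared failures this gives $s\approx0.073$, so a tree needs about $\mu^{-13.7}$ edges. A network in which each vote is read at most four times needs $O(\mu^{-2})$.

**Origin of the construction.** Random layers of decreasing width were used for noiseless monotone circuits by Hoory, Magen and Pitassi (2006) and by Papadimitriou, Petti and Vempala (2016). The architecture is theirs. We analyze it with noise and shared failures all the way to the phase boundary. We also prove a relative guarantee that survives when $\mu\ll N^{-1/2}$, the regime in which budgets are compared. Section 5 gives a fuller comparison.

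**Organization.** Section 2 fixes the model, and Section 3 proves the square-root law. Section 4 derives the budget phase diagram and the lower bounds. Section 5 discusses earlier work and what remains open. Complete proofs are in the appendices.

## 2 Framework and Parameters

### 2.1 Agents, channels and gates

The truth $Y$ is uniform on $\{-1,+1\}$, and the *bias* of a vote $X\in\{-1,+1\}$ is $\mathbb E[XY]$. Given $Y$, the leaf votes are independent with $\mathbb E[X_i\mid Y]=\mu_iY$, where $\mu_i\in[0,1]$.

Fix an odd $b\ge3$, a reliability $\gamma\in(0,1]$ and a correlation $\rho\in[0,1)$. A *network* $G$ is a finite directed acyclic graph without parallel edges, with an output node reachable from every node. Its sources are leaves, and its other nodes are gates with at most $b$ inputs. Each edge independently flips the transmitted vote with probability $(1-\gamma)/2$. We write $\mu(G)$ for the bias of the output. The *fan-out* of a node is its number of outgoing edges.

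A *majority gate* receives $b$ votes. With probability $\rho$, independently of everything else, all of them are overwritten by one chosen uniformly among them. The gate then outputs the majority. On a complete tree with identical leaves, this is exactly the $\rho$-shared model of LKP. A *majority network* uses only these gates. Reuse creates further dependence between votes, and our proofs account for it explicitly.

### 2.2 Budget and baselines

A leaf with compute $x$ has bias $g(x)$, where $g:[0,\infty)\to[0,1]$ is the scaling curve. As in LKP, an edge carrying $m$ tokens costs $c=2m$, and the context window satisfies $bm\le W$. The total cost is $\sum_i x_i$ plus $c$ times the number of edges. Every reading of a vote is charged in full. A single agent with budget $B$ has bias $g(B)$.

For upper bounds we allow an *unrestricted protocol*. It chooses $N$ and $x_1,\dots,x_N$, and outputs any randomized function of the leaf votes. It suffers no channel noise or context limit and pays only $\sum_i x_i+c(N-1)$. Since networks are connected, this class can simulate every network at no greater cost.

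### 2.3 The tree recursion

For odd $n$, let $f_n(u)$ be the mean of the majority of $n$ independent signs of mean $u$. Set

$$T(u)=\rho\gamma u+(1-\rho)f_b(\gamma u),\qquad \alpha=\alpha_\rho=T'(0),\qquad s=\frac{\log\alpha}{\log b}.$$

We use the following results of LKP (Section 4 and Appendices A–C and H).

- The polynomials $f_n$ and $T$ are odd, increasing on $[-1,1]$ and concave on $[0,1]$.
- $f_b'(0)=b\binom{b-1}{(b-1)/2}2^{1-b}<\sqrt b$.
- If $\alpha\le1$, the iterates of $T$ tend to zero.
- If $\alpha>1$, then $T$ has a unique fixed point $\mu^\star\in(0,1]$, and $T(u)>u$ on $(0,\mu^\star)$.

Unless stated otherwise, constants depend only on $(b,\rho,\gamma)$.

## 3 Core Results: Overlapping Committees and the Square-Root Law

### 3.1 Following the recursion at quadratic cost

A *module* is a randomized map from $q$ signs to one sign. Its *response* $P(u)$ is its mean output on independent inputs of mean $u$. A majority gate together with its incoming edges is a module with $q=b$ and $P=T$.

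To *deal* a layer of $n'$ modules from $n\ge q$ nodes, shuffle the nodes uniformly and cut them into $\lfloor n/q\rfloor$ groups of size $q$. Attach an independent copy of the module to each group. Repeat with fresh shuffles, stopping at $n'$ copies. Each old node feeds at most $\lceil n'/\lfloor n/q\rfloor\rceil$ copies.

**Lemma 1 (One layer).** *If the old votes are fixed and have average $\sigma$, the new average $\sigma'$ satisfies*

$$|\mathbb E\sigma'-P(\sigma)|\le q^2/n,\qquad \operatorname{Var}\sigma'\le 7q/n'.$$

**Lemma 2 (Tracking).** *Let $y_0\in(0,1]$ and $y_{t+1}=T(y_t)$. Starting from $n_0$ leaves, deal layers of $n_1,\dots,n_L$ majority gates, where $n_0,\dots,n_{L-1}\ge b$. Let $\sigma_t$ be the average vote in layer $t$. For every fixed vector of leaf votes,*

$$\mathbb E\sigma_L\ge(1-3d-3\Delta)\,y_L,$$

*where*

$$d=\Big(1-\frac{\sigma_0}{y_0}\Big)_+,\qquad \Delta=4\Big(7b\sum_{t=1}^L\frac1{n_ty_t^2}\Big)^{1/2}+b^2\sum_{t=1}^L\frac1{n_{t-1}y_t}.$$

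**Theorem 3 (The tree recursion on a narrow network).** *Let $\alpha>1$, $0<\mu_0\le\mu^\star$, $L\ge1$ and $\varepsilon\in(0,1)$. Put $\mu_{t+1}=T(\mu_t)$ and $H=\sum_{t=0}^L1/\mu_t$. For leaves of bias $\mu_0$, there is a majority network $G$ of depth $L$, fan-out at most $b$, and at most $1000\,b^2H^2/\varepsilon^2$ nodes, such that*

$$\mu(G)\ge(1-\varepsilon)\mu_L.$$

**Proof sketch.** By concavity, $T$ does not magnify a relative shortfall as long as the layer average stays nonnegative. Sampling errors therefore accumulate as a martingale with small drift. Widths proportional to $H/\mu_t$ make its variance small. See Appendix A. □

A tree spends $b^L$ leaves to reach $\mu_L$. If we stop when $\mu_L$ first reaches a fixed fraction of $\mu^\star$, then $H=O(1/\mu_0)$, so the network spends $O(\mu_0^{-2})$ nodes.

### 3.2 Matching the unconstrained star

With $N$ leaves of bias $\mu$ and $N$ odd, majority is the Bayes rule, so no protocol exceeds $f_N(\mu)$. The next theorem approaches this benchmark without knowledge of $\mu$.

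**Theorem 4 (Square-root law).** *Let $\alpha>1$ and $\varepsilon\in(0,1)$. There is $C=C(b,\rho,\gamma,\varepsilon)$ with the following property. For every odd $N\ge C$, one majority network $G$ with at most $N$ leaves satisfies, for every common leaf bias $\mu\in[0,1]$,*

$$\mu(G)\ \ge\ (1-\varepsilon)\mu^\star f_N(\mu)\ \ge\ \frac{(1-\varepsilon)\mu^\star}{4}\min\{1,\mu\sqrt N\}.$$

*It has at most $CN$ edges and depth at most $\log_\alpha\sqrt N+C$. Its gates have fan-out at most $b$, and its leaves have fan-out at most $C$.*

**Proof sketch.** Choose a wiring that amplifies a leaf margin of $\eta\sqrt N$ almost to $\mu^\star$. By monotonicity, the same wiring handles all larger margins, and smaller margins do no harm. Those smaller margins contribute only an $O(\sqrt\eta)$ fraction of $f_N(\mu)$, uniformly in $\mu$. See Appendix B. □

**Design takeaway.** Once $\alpha>1$, communication loss and shared failures affect the ceiling $\mu^\star$ and the overhead $C$, but not the exponent. Because the wiring is fixed, the guarantee can also be averaged over tasks with different biases $\mu\ge0$.

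## 4 Topology and Budget: The Optimal Phase Diagram

### 4.1 The synergy boundary: $\beta\lessgtr1/2$

Let $\mathrm{Maj}(B)$ and $\mathrm{Opt}(B)$ be the suprema of the bias at cost at most $B$ over majority networks and unrestricted protocols, respectively. Define

$$Q(B)=\sup_{0\le x\le B}g(x)\sqrt{\frac{B+c}{x+c}}.$$

**Theorem 5 (Optimal performance under a budget).** *If $\alpha>1$, there is $\kappa=\kappa(b,\rho,\gamma)\in(0,1)$ such that, for every scaling curve $g$ and all $B,c>0$,*

$$\kappa\min\{1,Q(B)\}\le\mathrm{Maj}(B)\le\mathrm{Opt}(B)\le\min\{1,Q(B)\}.$$

**Corollary 6 (Exact condition for synergy).** *Let $\alpha>1$ and $g(x)=\min\{1,kx^\beta\}$, where $k,\beta>0$.*

1. *If $\beta\ge1/2$, no protocol beats the single agent at any budget.*
2. *If $\beta<1/2$, then $\mathrm{Maj}(B)=\Theta\big(\min\{1,kc^\beta\sqrt{B/c}\}\big)$ for $B\ge c$. A majority network strictly beats the single agent whenever*
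$$c\,(2/\kappa)^{2/(1-2\beta)}\le B\le\big(\kappa/(2k)\big)^{1/\beta}.$$
*This interval is nonempty for all sufficiently small $k$.*

**Proof sketch.** No protocol has bias above $(\sum_i\mu_i^2)^{1/2}$. For identical leaves, Theorem 4 attains this bound up to a constant until saturation, at a constant number of edges per leaf. See Appendix C. □

### 4.2 Limits of trees and subcritical networks

Let $p$ range over directed paths from a leaf to the output. Write $|p|$ for its number of edges and $\mu_p$ for the bias of its leaf. Put $\bar\alpha=\alpha/(1-\gamma^2)$, with $\bar\alpha=\infty$ when $\gamma=1$.

**Proposition 7 (Path bounds).**

1. *A majority tree of any shape has $\mu(G)\le\sum_p(\alpha/b)^{|p|}\mu_p$.*
2. *If $\gamma<1$, every majority network has $\mu(G)\le\sum_p(\bar\alpha/b)^{|p|}\mu_p$.*
3. *A network with arbitrary randomized one-bit rules has $\mu(G)^2\le2\sum_p\gamma^{2|p|}\mu_p^2$.*

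Part 2 is a coupling argument in the style of Dobrushin (1970). Part 3 is the bound of Evans and Schulman (1999). Details are in Appendix D.

A backward random walk from the output, choosing inputs uniformly, follows $p$ with probability at least $b^{-|p|}$. Hence

$$\sum_p b^{-|p|}\le1.\tag{1}$$

For $\alpha>1$ we have $\alpha/b=b^{-(1-s)}$, so part 1 and Hölder's inequality bound every majority tree by $(\sum_i\mu_i^{1/s})^s$. Under the power law this is at most $kB^\beta$ when $s\le\beta$. In the whole range $s\le\beta<1/2$, therefore, majority gates produce synergy only if votes are reused.

If $\alpha<1-\gamma^2$, part 2 and (1) show that a majority network whose paths all have length at least $L$ has bias at most $\bar\alpha^L$. Collapse then occurs on every topology.

### 4.3 How much reuse is needed

Let $E_r(\mu)$ be the least number of edges in a majority network of fan-out at most $r$ that raises leaf bias $\mu$ to at least $\mu^\star/2$.

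**Theorem 8 (Fan-out trade-off).** *Let $\alpha>1$, $1\le r\le b$ and $\lambda=b/r$. As $\mu\to0$,*

$$E_r(\mu)=\begin{cases}O(\mu^{-2}),&\lambda<\alpha^2,\\ O(\mu^{-2}\log(1/\mu)),&\lambda=\alpha^2,\\ O(\mu^{-\log\lambda/\log\alpha}),&\lambda>\alpha^2.\end{cases}$$

*Conversely,*

$$E_r(\mu)=\Omega\big(\mu^{-\max\{2,\ \log\lambda/\log a\}}\big),\qquad a=\min\{\bar\alpha,\gamma\sqrt b\}.$$

*With $a=\gamma\sqrt b$, the lower bound holds for arbitrary one-bit rules.*

**Proof sketch.** With fan-out $r$, widths shrink by a factor $\lambda$ per layer. Lemma 2 tolerates any factor below $\alpha^2$. The lower bounds count paths in Proposition 7. See Appendix E. □

**Interpretation.** At $r=1$ we recover the tree cost $\mu^{-1/s}$. Quadratic cost is attainable when $r>b/\alpha^2$ and impossible when $r<(1-\gamma^2)^2b/\alpha^2$. For fixed $\alpha$ and $\rho$ we have $\gamma^2=O(1/b)$, so these thresholds agree up to a factor $1+O(1/b)$.

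### 4.4 No intermediate exponents

A *library* is a set of randomized one-bit rules with at most $b$ inputs. It is *sign-symmetric* if, along with each rule $R$, it contains the mirror rule $w\mapsto-R(-w)$. The *gain* of a network is the derivative of its bias with respect to the common leaf bias at zero. Let $A(n)$ be the supremum of the gain over networks built from the library with at most $n$ edges. A single leaf shows that $A(n)\ge1$.

**Theorem 9 (Dichotomy).** *For every sign-symmetric library and every $\gamma$, either $A(n)=1$ for all $n$, or $A(n)=\Theta(\sqrt n)$ with constants that may depend on the library.*

*For the library of all rules, there is $\gamma_c\in[b^{-1/2},1/f_b'(0)]$ such that the second case holds exactly when $\gamma>\gamma_c$.*

**Proof sketch.** Any finite network with gain above one can serve as the module in a dealt network. Its response need not be monotone or concave, so we stop while the layer averages are still small. See Appendix F. □

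The tree exponent rises continuously from zero. The optimal exponent over networks jumps from $0$ to $1/2$.

## 5 Discussion and Limitations

**Relationship to prior results.** Restoring a bundle of signals by random permutations and majority gates goes back to von Neumann (1956). Hajek and Weller (1991) and Evans and Schulman (2003) determined the noise threshold for formulas of odd fan-in, which is $\alpha=1$ when $\rho=0$. Makur, Mossel and Polyanskiy (2020) found the same threshold for preserving a bit in random layered majority networks. Like them, we follow the layer averages.

The closest construction is that of Papadimitriou, Petti and Vempala (2016, Theorem 1.8), building on Valiant (1984) and Hoory, Magen and Pitassi (2006). Their noiseless AND/OR networks of size $O(\delta^{-2}\log(1/\eta))$ decide a threshold with error $\eta$, provided the input fraction is at least $\delta$ from it. Theorem 3 is a counterpart with noisy gates and bounded fan-out. In a noisy setting, d'Amore and Ziccardi (2021) show that 3-majority dynamics on $n$ agents amplifies a margin of order $\sqrt{n\log n}$ in $O(\log n)$ rounds, which uses $O(n\log n)$ messages.

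Theorem 4 needs no promised margin, uses linearly many messages, and compares multiplicatively with the Bayes rule for every supercritical $(b,\rho,\gamma)$. We are not aware of an earlier guarantee of this form, or of Theorems 5, 8 and 9.

**What the model assumes.** Shared failures act separately at each gate, as in the recursion of LKP. An error common to all leaves would limit every protocol, including the unconstrained star. Our wirings are obtained by the probabilistic method. The constants are large and deteriorate as $\alpha\downarrow1$, so the results concern scaling and do not predict the best design at a small budget.

**What remains open.** We have not proved that every majority network collapses when $1-\gamma^2\le\alpha\le1$. For fixed $\rho$, this window has width $O(1/b)$. Nor have we located $\gamma_c$ exactly, closed the gap in Theorem 8 at fixed $b$, or shown that $\mu^\star$ is the highest ceiling a network can reach. None of these questions affects Theorem 5 or Corollary 6.

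## 6 Conclusion

The exponent $s$ measures the price of reading each vote only once. With bounded reuse, every amplifying majority gate supports the square-root law at linear cost. Throughout the amplifying phase, synergy among sufficiently weak agents is possible exactly when $\beta<1/2$.

## Proof Roadmap

Appendix A proves Lemmas 1 and 2 and Theorem 3. Appendix B proves Theorem 4, and Appendix C deduces Theorem 5 and Corollary 6. Appendices D, E and F prove Proposition 7, Theorem 8 and Theorem 9.

Two observations are used throughout.

*Monotonicity.* Represent an edge as transmitting its vote with probability $\gamma$ and a fresh fair sign otherwise. With all internal randomness fixed, a majority network is nondecreasing in its leaf votes. Negating the leaves and all fresh signs negates the output. Its mean output is therefore an odd, nondecreasing function of the leaf votes, and we may compute its bias conditionally on $Y=1$.

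*Fixing the wiring.* Choose the output uniformly from the last dealt layer. A bound on $\mathbb E\sigma_L$ is then a bound on an average over networks, so some fixed network satisfies it. Nodes with no path to the output are deleted.

## Appendix A: Tracking the Recursion

### A.1 Proof of Lemma 1

Among $j$ independent uniform indices from $\{1,\dots,n\}$, a repetition occurs with probability at most $j^2/(2n)$. Given no repetition, they form a uniform sample without replacement. For a function with values in $[-1,1]$, the two sampling schemes thus give expectations within $j^2/n$.

Taking $j=q$ proves the bound on the mean. For outputs $X,X'$ from the same shuffle, taking $j=2q$ gives $|\mathbb EXX'-P(\sigma)^2|\le4q^2/n$. Also $|(\mathbb EX)^2-P(\sigma)^2|\le2q^2/n$, so $\operatorname{Cov}(X,X')\le6q^2/n$.

Different shuffles are independent, and each copy shares its shuffle with at most $n/q$ others. Hence $\operatorname{Var}\sigma'\le(1+6q)/n'\le7q/n'$. ∎

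### A.2 Proof of Lemma 2

Write $\sigma_t=T(\sigma_{t-1})+\zeta_t$, and define

$$S_t=\sum_{j=1}^t\frac{\zeta_j}{y_j},\qquad w_t=\max_{0\le j\le t}(S_j-S_t),\qquad D=d+\max_{t\le L}w_t.$$

By Lemma 1, $S_t$ is a martingale $M_t$ plus a drift. The drift has total variation at most $b^2\sum_t1/(n_{t-1}y_t)$, and $\mathbb EM_L^2\le7b\sum_t1/(n_ty_t^2)$. The martingale contributes at most $2\max_t|M_t|$ to $\max_tw_t$. Doob's inequality, $\mathbb E\max_t|M_t|\le2(\mathbb EM_L^2)^{1/2}$, gives

$$\mathbb ED\le d+\Delta.$$

For $y\in(0,1]$ and $|zy|\le1$,

$$\frac{T(zy)}{T(y)}\ge\min\{z,1\}\quad\text{if }z\ge0,\qquad \frac{T(zy)}{T(y)}\ge\min\{z,-1\}\quad\text{always}.\tag{2}$$

The first bound follows from concavity for $z\le1$ and monotonicity for $z\ge1$. The second follows from monotonicity for $z\ge-1$, and from oddness and concavity for $z<-1$.

Put $z_t=\sigma_t/y_t$. Then $z_0\ge1-d$, and

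$$z_{t+1}=\frac{T(z_ty_t)}{T(y_t)}+S_{t+1}-S_t,\qquad w_{t+1}\ge w_t-(S_{t+1}-S_t).$$

If $D\le1$, induction with the first bound in (2) gives $z_t\ge1-d-w_t\ge0$ for all $t\le L$. In every case, induction with the second gives $z_t\ge-1-d-w_t$. Thus $z_L\ge1-D$ when $D\le1$, and $z_L\ge-1-D$ when $D>1$. In both cases $z_L\ge1-3D$. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 3

Take $y_t=\mu_t$ and

$$K=500b/\varepsilon^2,\qquad n_t=b\lceil KH/y_t\rceil\quad(0\le t\le L).\tag{3}$$

The widths are nonincreasing multiples of $b$, so the fan-out is at most $b$. Their sum is at most $2bKH^2=1000b^2H^2/\varepsilon^2$.

Both $1/(n_ty_t^2)$ and $1/(n_{t-1}y_t)$ are at most $1/(bKHy_t)$. Hence $\Delta\le11/\sqrt K+b/K$. For independent leaves of bias $\mu_0$,

$$\mathbb Ed\le\frac1{\mu_0\sqrt{n_0}}\le\frac1{\sqrt K}.$$

Since $b\ge3$, we obtain $3\mathbb Ed+3\Delta\le36/\sqrt K+3b/K<\varepsilon$. Apply Lemma 2 and fix the wiring. ∎

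### A.4 Time to reach a fixed level

**Lemma 10.** *Let $\alpha>1$ and $0<y_0<u<\mu^\star$. Let $L$ be the first index at which the iterates $y_{t+1}=T(y_t)$ satisfy $y_L\ge u$. Then $\alpha^L=O(1/y_0)$ and $\sum_{t\le L}1/y_t=O(1/y_0)$, with constants that may also depend on $u$.*

*Proof.* The polynomial $\phi(v)=T(v)/v$ is positive and nonincreasing on $[0,1]$, with $\phi(0)=\alpha$ and $a:=\phi(u)>1$. Thus $y_{t+1}\ge ay_t$ for $t<L$. This proves the second claim and gives $\sum_{t<L}y_t\le1/(a-1)$. If $C$ is a Lipschitz constant for $\log\phi$ on $[0,1]$, then

$$1\ge y_L=y_0\prod_{t<L}\phi(y_t)\ge y_0\alpha^Le^{-C/(a-1)}.\qquad∎$$

## Appendix B: Proof of Theorem 4

**The network.** Put $\eta=(\varepsilon/11)^2$. Let $j_0$ be the least odd integer with $j_0\ge\eta\sqrt N$, and set $y_0=j_0/N$. For large $N$ we have $y_0<(1-\eta)\mu^\star$. Let $L$ be the first index with $y_L\ge(1-\eta)\mu^\star$, and put $H=\sum_{t\le L}1/y_t$.

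Take $n_0=N$. For $t\ge1$, use the widths (3) with $\eta$ in place of $\varepsilon$. Lemma 10 gives $H=O(\sqrt N)$ and $\alpha^L=O(\sqrt N)$, which yields the bounds on size and depth. Gates have fan-out at most $b$, as before. Leaves have fan-out at most $\lceil n_1/\lfloor N/b\rfloor\rceil=O(1)$.

Suppose the leaf votes sum to $j_0$, so that $d=0$. Only the term of $\Delta$ involving $n_0$ differs from Appendix A.3. For large $N$,

$$3\Delta\le\eta+\frac{3b^2}{Ny_1}\le\eta+\frac{3b^2}{\eta\sqrt N}\le2\eta.$$

Hence $\mathbb E\sigma_L\ge(1-3\eta)\mu^\star$.

For a fixed network, let $h(j)$ be its mean output when the leaf vector is uniform among those with sum $j$. By averaging, we can fix a network with $h(j_0)\ge(1-3\eta)\mu^\star$. This choice does not involve $\mu$.

Changing a uniformly chosen $-1$ into $+1$ carries the uniform law at sum $j$ to the uniform law at sum $j+2$. By monotonicity, $h$ is nondecreasing. It is also odd, so $h(j)\ge0$ for $j>0$.

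**Comparison with the Bayes rule.** Let $\Sigma$ be the sum of $N$ independent signs of mean $\mu$. For odd $j>0$, put

$$v_j=\Pr(\Sigma=j)-\Pr(\Sigma=-j)=\Pr(\Sigma=j)\Big[1-\Big(\frac{1-\mu}{1+\mu}\Big)^j\Big].$$

Then $0\le v_j\le2j\mu\Pr(\Sigma=j)$ and $\sum_{j>0}v_j=f_N(\mu)$. With $V=\sum_{0<j<j_0}v_j$,

$$\mu(G)=\sum_{j>0}h(j)v_j\ge(1-3\eta)\mu^\star\big(f_N(\mu)-V\big).\tag{4}$$

Write $z=\mu\sqrt N$. Every odd $j<j_0$ is below $\eta\sqrt N$, so $V\le2\eta z$. If $z\ge\eta^{-1/2}$, Chebyshev's inequality also gives

$$V\le\Pr(\Sigma<\eta\sqrt N)\le(z-\eta)^{-2}\le4\eta.$$

Together these bounds show that $V\le2\sqrt\eta\min\{1,z\}$ for every $z$.

For $N\ge5$ and $z=2$, Chebyshev's inequality gives $\Pr(\Sigma<0)\le1/4$, so $f_N(2/\sqrt N)\ge1/2$. By concavity and monotonicity,

$$f_N(\mu)\ge\tfrac14\min\{1,z\}.$$

Therefore $V\le8\sqrt\eta f_N(\mu)$. Substitute this in (4) and use $3\eta+8\sqrt\eta\le\varepsilon$. ∎

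## Appendix C: Budget Bounds

### C.1 Proof of Theorem 5

The bias of any protocol is at most the total variation distance between the laws of the leaf vector given $Y=1$ and $Y=-1$. For laws $p_+,p_-$, Cauchy–Schwarz bounds the square of this distance by $1-(\sum\sqrt{p_+p_-})^2$. For our product laws,

$$\text{bias}^2\le1-\prod_i(1-\mu_i^2)\le\sum_i\mu_i^2.\tag{5}$$

The budget gives $\sum_i(x_i+c)\le B+c$, and $g(x_i)^2\le Q(B)^2(x_i+c)/(B+c)$. This proves the upper bound.

For the lower bound, take $C\ge5$ from Theorem 4 with $\varepsilon=1/2$. Fix $x\in[0,B]$ and put $R=(B+c)/(x+c)$.

If $R\le8C^2$, a single leaf already has bias $g(x)\ge g(x)\sqrt R/(\sqrt8\,C)$.

Otherwise $B>c$. Let $N$ be the largest odd integer at most $R/(2C)$, so that $N\ge R/(4C)\ge C$. With compute $x$ per leaf, the network of Theorem 4 costs at most

$$N(x+Cc)\le(B+c)/2\le B.$$

Its bias is at least $(\mu^\star/8)\min\{1,g(x)\sqrt{R/(4C)}\}$.

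In both cases the bias is at least $\kappa\min\{1,g(x)\sqrt R\}$ with $\kappa=\mu^\star/(16C)$. Take the supremum over $x$. ∎

### C.2 Proof of Corollary 6

If $\beta\ge1/2$, then $\sum_i\mu_i^2\le k^2\sum_ix_i^{2\beta}\le k^2B^{2\beta}$. By (5), the bias is at most $g(B)$.

Let $\beta<1/2$ and $B\ge c$, and put $Z=kc^\beta\sqrt{B/c}$. The inequality $(x/c)^{2\beta}\le1+x/c$ gives $Q(B)\le\sqrt2\,Z$. Taking $x=c$ gives $Q(B)\ge\min\{1,Z/\sqrt2\}$. Theorem 5 now yields the stated order, and

$$\mathrm{Maj}(B)>\frac\kappa2\min\{1,Z\}.$$

The two ends of the budget interval express $\kappa Z/2\ge kB^\beta$ and $\kappa/2\ge kB^\beta$. ∎

## Appendix D: Proof of Proposition 7

Write $b=2\ell+1$ and $\theta_j=\binom{2j}{j}4^{-j}$, so that $f_b'(0)=b\theta_\ell$. For independent inputs, the mean output of a majority gate is multilinear in the input means. Its slope in one of them is

$$\gamma\big(\rho/b+(1-\rho)\tau\big),\tag{6}$$

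where $\tau$ is the probability that the other $2\ell$ received votes tie.

**Part 1.** In a tree, given $Y=1$, the inputs are independent with nonnegative means. Each received vote is thus a mixture of the constant $+1$ and a fair sign. If $n$ of the other $2\ell$ votes are fair, the tie probability is $\binom n\ell2^{-n}$. This is nondecreasing for $n\le2\ell$, so $\tau\le\theta_\ell$.

The slope (6) is therefore at most $\alpha/b$. Raising the input means from zero one at a time bounds the output bias by $\alpha/b$ times the sum of the input biases. Induction gives the path sum.

**Part 2.** Fix the votes $x_j\in\{-1,+1\}$ sent along the other $2\ell$ edges. Fourier inversion gives

$$\tau=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^{2\ell}(\cos t+i\gamma x_j\sin t)\,dt\le\frac1{2\pi}\int_0^{2\pi}\big(\gamma^2+(1-\gamma^2)\cos^2t\big)^\ell dt=\mathbb E\theta_J,$$

where $J\sim\mathrm{Bin}(\ell,1-\gamma^2)$. The sequence $(j+1)\theta_j$ is nondecreasing, because

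$$\frac{\theta_{j+1}}{\theta_j}=\frac{2j+1}{2j+2}\ge\frac{j+1}{j+2}.$$

Consequently,

$$\tau\le(\ell+1)\theta_\ell\,\mathbb E\frac1{J+1}=\theta_\ell\,\frac{1-\gamma^{2\ell+2}}{1-\gamma^2}\le\frac{\theta_\ell}{1-\gamma^2}.$$

By (6), changing one sent vote changes the mean output by at most $2\bar\alpha/b$.

Represent leaf $i$ as $Y$ with probability $\mu_i$ and a fair sign otherwise. Run the network for $Y=1$ and $Y=-1$ with the same randomness. At each node the two votes satisfy $X_v^+\ge X_v^-$, so its bias is

$$\tfrac12\mathbb E(X_v^+-X_v^-)=\Pr(X_v^+\ne X_v^-).$$

Condition on both vectors of votes sent to $v$. The bias of $v$ is then at most $\bar\alpha/b$ times the expected number of disagreeing inputs, which is the sum of their biases. Induction gives the path sum.

**Part 3.** We use the Evans–Schulman bound as stated by Polyanskiy and Wu (2017, Corollary 7, together with their equation (17)). In a finite Bayesian network with source $Y$, every node $X$ satisfies

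$$I(Y;X)\le H(Y)\sum_{\pi:Y\to X}\ \prod_{v\in\pi,\ v\ne Y}\eta_v.$$

Here $H(Y)$ is entropy, and $\eta_v\le1$ is the Kullback–Leibler contraction coefficient of the channel into $v$. For a binary symmetric channel it is the square of the reliability (their equation (16)).

Treat each received vote as an additional node. Leaves then contribute $\mu_i^2$ and edges contribute $\gamma^2$. In nats, $H(Y)<1$, and Pinsker's inequality gives $I(Y;X)\ge\mu(G)^2/2$ at the output. ∎

## Appendix E: Proof of Theorem 8

**Upper bounds.** Put $y_0=\mu$, and let $L$ be the first index with $y_L\ge3\mu^\star/4$. For $r=b$, apply Theorem 3 with $\varepsilon=1/3$ and Lemma 10.

For $r<b$, choose $n_L$ below and set $n_{t-1}=b\lceil n_t/r\rceil$. Dealing then has fan-out at most $r$. Since $\lambda n_t\le n_{t-1}\le\lambda n_t+b$,

$$n_L\lambda^{L-t}\le n_t\le\Big(n_L+\frac b{\lambda-1}\Big)\lambda^{L-t}.$$

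Concavity gives $y_t\ge\alpha^{t-L}y_L$. Therefore

$$V:=\sum_{t=0}^L\frac1{n_ty_t^2}\le\frac{16}{9(\mu^\star)^2n_L}\sum_{j=0}^L\Big(\frac{\alpha^2}\lambda\Big)^j.$$

In Lemma 2 we have $\mathbb Ed+\Delta\le\sqrt V+4\sqrt{7bV}+b^2V$. Taking $n_L=\lceil C\sum_{j\le L}(\alpha^2/\lambda)^j\rceil$ with $C$ large makes this at most $1/9$. The bias is then at least $2y_L/3\ge\mu^\star/2$.

The number of edges is

$$O(n_L\lambda^L)=O\Big(\sum_{j=0}^L\alpha^{2j}\lambda^{L-j}\Big).$$

All three cases follow from $\alpha^L=O(1/\mu)$.

**Lower bounds.** A network with $N$ leaves has at least $N-1$ edges, and (5) forces $N=\Omega(\mu^{-2})$.

Suppose $1<w<\lambda$, and put $D=\lfloor\log_\lambda N\rfloor$. There are at most $Nr^j$ paths of length $j$. Using (1) for the paths of length at most $D$,

$$\sum_p(w/b)^{|p|}\le w^D+N\sum_{j>D}(w/\lambda)^j=O\big(N^{\log w/\log\lambda}\big).$$

Apply this with $w=\bar\alpha$ in part 2 of Proposition 7, and with $w=b\gamma^2$ in part 3. Both values exceed one because $\alpha>1$. We obtain

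$$N=\Omega\big(\mu^{-\log\lambda/\log\bar\alpha}\big),\qquad N=\Omega\big(\mu^{-\log\lambda/\log(\gamma\sqrt b)}\big),$$

respectively. If $w\ge\lambda$ in either case, the corresponding exponent is at most $2$, and (5) suffices. ∎

## Appendix F: Proof of Theorem 9

By (5), $A(n)\le\sqrt{n+1}$. Suppose some network with $q$ leaves has gain $a>1$, and let $F$ be its response. Use as a module either this network or its mirror, each with probability $1/2$. The module has response $P(u)=(F(u)-F(-u))/2$. Thus, for some $C_0$,

$$|P(u)-au|\le C_0u^2\qquad(|u|\le1).$$

Set $C_1=\max\{1,4C_0/(a-1)\}$.

**Sampling errors.** For large $N$, let $L$ be maximal subject to $a^L\le\sqrt N/(40C_1^2)$. Starting from $N$ independent fair leaves, deal $L$ layers of widths $n_t=\lceil KNa^{-t}\rceil$, where $K\ge1$ is a constant. All widths are at least $\sqrt N\ge q$, and there are $O(N)$ edges.

Write $\sigma_t=P(\sigma_{t-1})+\zeta_t$ and $Z=\sum_{t=1}^La^{-t}|\zeta_t|$. By Lemma 1 and Minkowski's inequality,

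$$\mathbb E[Z^2\mid\text{leaves}]^{1/2}\le\sqrt{\frac{7q}{KN}}\sum_{t\ge1}a^{-t/2}+\frac{q^2L}N\le\frac1{4\sqrt N},\tag{7}$$

once $K$ and then $N$ are large enough.

**Linearization.** Put $z_t=a^{-t}\sigma_t$ and $U=|\sigma_0|+Z$. The recursion gives

$$|z_t-\sigma_0|\le Z+C_0\sum_{j<t}a^{j-1}z_j^2.$$

If $C_1a^LU\le1$, induction shows that $|z_t|\le2U$ and $|z_t-\sigma_0|\le Z+C_1a^LU^2$ for all $t\le L$. Otherwise,

$$|z_L-\sigma_0|\le a^{-L}+U\le2C_1U\le2C_1^2a^LU^2.$$

In either case,

$$|z_L-\sigma_0|\le Z+2C_1^2a^LU^2.\tag{8}$$

**The gain.** We have $\mathbb E\sigma_0^2=1/N$ and $\mathbb E\sigma_0^4\le3/N^2$. Together with (7), these imply

$$\mathbb E\big[|\sigma_0|Z\big]\le\frac1{4N},\qquad \mathbb E\big[|\sigma_0|U^2\big]\le2\mathbb E|\sigma_0|^3+2\mathbb E\big[|\sigma_0|Z^2\big]\le5N^{-3/2}.$$

By (8),

$$N\,\mathbb E[z_L\sigma_0]\ge\frac34-\frac{10C_1^2a^L}{\sqrt N}\ge\frac12.$$

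Differentiating the product law of the leaves shows that the gain of a network is $\mathbb E[X_{\rm out}\sum_iX_i]$ under fair leaves. Averaged over wirings, mirror choices and output nodes, this equals

$$N\,\mathbb E[\sigma_L\sigma_0]\ge a^L/2=\Omega(\sqrt N).$$

Some fixed network attains this value. Hence $A(n)=\Theta(\sqrt n)$.

**The critical reliability.** For the library of all rules, consider the set of $\gamma$ at which some network has gain above one. It is upward closed, since a gate can add noise to its own inputs. It is open in $(0,1]$, since the gain of a fixed network is a polynomial in $\gamma$. A single plain majority gate shows that it contains every $\gamma>1/f_b'(0)$.

If $b\gamma^2\le1$, part 3 of Proposition 7 and (1) give $A(n)\le\sqrt2$, so the dichotomy forces $A(n)=1$. The set is therefore $(\gamma_c,1]$ for some $\gamma_c\in[b^{-1/2},1/f_b'(0)]$. ∎
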